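\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bw}{\mathbf w}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

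\title{\textsf{Splitting algorithms find the resolvent of a nondegenerate sum of randomly rotated monotone operators at a linear rate in the high-dimensional limit, and subspaces are the hardest case}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms by Ryu, by Malitsky and Tam, and by Campoy treat a sum of $n$ maximally monotone operators through the individual resolvents. The usual proofs of linear convergence need smoothness or special geometry. Bauschke, Singh, and Wang compared the three algorithms on random subspaces and asked for natural rates.

We study the resolvent of a sum of general maximally monotone operators on $\RR^d$ that are rotated independently at random. All results concern the limit $d\to\infty$ for an arbitrary fixed number of iterations. We assume nondegeneracy: the multipliers are bounded, and the inner product of the solution with the unit input vector is at least $\sigma\in\left]0,1\right[$. If the centres of rotation are orthogonal to each other and to the input, and have a fixed positive length, then the three algorithms converge \emph{linearly}, at a \emph{dimension-free} rate. A splitting of expectation propagation type, with parameters that depend on the operators but not on the rotations, has squared error $O(q^{-\ell})$ after $\ell$ resolvent evaluations, where
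\[
q+q^2+\cdots+q^{n-1}=\frac{n-1+\sigma}{1-\sigma}.
\]
This rate is \emph{optimal}: no algorithm, however adaptive or randomized, does better on normal cones of random subspaces. For linear subspaces we find the exact smallest error for every number of projections.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 49M27, 65K05, 90C60; Secondary 41A50, 46L54, 60B20, 90C25.

\noindent{\bfseries Keywords:}
average-case complexity, best approximation, Campoy splitting, error bound, linear convergence, Malitsky-Tam splitting, maximally monotone operator, random subspaces, Ryu splitting.
}

\section{Introduction}

In what follows, $n\geq2$ is fixed and
\[
X=\RR^d,\quad\text{where $d\to\infty$.}
\]
Given maximally monotone operators $A_1,\ldots,A_n$ on $X$ and a unit vector $x_0$, we wish to
\begin{equation}\label{e:prob}
\text{find $x^*\in X$ such that $x_0\in x^*+(A_1+\cdots+A_n)x^*$,}
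\end{equation}
using only the resolvents $J_{\gamma A_i}=(\Id+\gamma A_i)^{-1}$. For normal cone operators, $x^*$ is the projection of $x_0$ onto an intersection. The splitting algorithms by Ryu \cite{Ryu}, by Malitsky and Tam \cite{MT}, and by Campoy \cite{Campoy} all apply to this problem.

How fast are they, and how fast could any splitting algorithm be? For two subspaces, sharp rates are known in terms of the Friedrichs angle \cite{BBCNPW,FG}. For more subspaces, Bauschke, Singh, and Wang \cite{BSW} proved that the three algorithms find the projection onto the intersection. They tested them on random subspaces, found plain cyclic projections to be faster, and left the problem of natural rates open; see \cite{ACLL,AL} for subsequent work. Beyond subspaces, linear convergence is known under Lipschitz continuity combined with strong monotonicity \cite{ST} and, for related methods, locally under structural assumptions \cite{LFP,DLY}. Some assumption is needed. For nonsmooth strongly convex sums in high dimension, every method needs a number of resolvent evaluations that grows like a power of $1/\varepsilon$ to reach accuracy $\varepsilon$ in the worst case \cite{WS}.

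\emph{Our purpose is to show that the random subspaces used as test problems in \cite{BSW} determine the best possible rate for general monotone operators in random position, and that linear convergence there needs no smoothness.}

Here is the model. Let $e_0=x_0,e_1,\ldots,e_{2n}$ be orthonormal, fix $\tau\geq0$, and set $t_i:=\tau e_i$. Let $B_1,\ldots,B_n$ be deterministic maximally monotone operators on $X$, which may depend on $d$ in any way. Let $Q_1,\ldots,Q_n$ be independent Haar distributed orthogonal matrices, and set
\begin{equation}\label{e:model}
A_ix:=Q_i^*B_iQ_i(x-t_i).
\end{equation}
Thus $t_i$ is the centre of the $i$th rotation. We call \eqref{e:prob} \emph{nondegenerate}, with constants $M>0$ and $\sigma\in\left]0,1\right[$, if with probability tending to one there are $x^*$ and $a_i^*\in A_ix^*$ such that
\begin{equation}\label{e:ND}
x^*+\sum_ia_i^*=x_0,\qquad \|a_i^*\|\leq M,\qquad \scal{x^*}{x_0}\geq\sigma-o(1).
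\end{equation}
For subspaces, $\sigma$ is the relative dimension of the intersection. The condition also holds for arbitrary closed convex sets containing a fixed ball about the origin (Example~\ref{ex:slater}). Define $q=q(n,\sigma)>1$ by
\begin{equation}\label{e:q}
q+q^2+\cdots+q^{n-1}=\frac{n-1+\sigma}{1-\sigma}.
\end{equation}
We prove the following for nondegenerate problems.
\begin{enumerate}
\item If $\tau>0$, then the algorithms by Ryu, by Malitsky-Tam, and by Campoy converge linearly. The rate depends on the operators only through $M$ and $\sigma$ (Theorem~\ref{t:three}).
\item For every $\tau\geq0$, a splitting with $n-1$ stored vectors and suitable parameters has squared error $O(q^{-\ell})$ after $\ell$ resolvent evaluations (Theorem~\ref{t:tuned}).
\item On random subspaces of equal dimension, every algorithm has squared error at least $\sigma q^{-\ell-n+2}$ (Theorem~\ref{t:sub}). So $q$ cannot be improved.
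\end{enumerate}
Each estimate holds for every fixed number of iterations, up to a term that tends to zero in probability as $d\to\infty$. Hence $O(\log(1/\varepsilon))$ iterations give any prescribed accuracy $\varepsilon$ with probability tending to one. We make no claim about the asymptotic rate in a fixed dimension.

The iteration in (ii) is not new as a formula. It is expectation propagation \cite{Minka,OW} with frozen variances, and for two terms it is known as vector or orthogonal approximate message passing \cite{RSF,MaPing}. Its relation to Douglas-Rachford type methods was noted in \cite{FSRS,GAK}. For least squares plus a separable penalty, it was shown to approach the minimizer in \cite{GAK,LiSur,TYR}; nonseparable maps are treated in \cite{Plug}. From this literature we borrow the conditioning technique \cite{Bolt,RSF} and the idea of starting at a stationary variance \cite{DM}. Matching lower bounds are known for estimation with one Gaussian matrix \cite{CMW}, and average-case optimal methods are known for one quadratic function \cite{PS}. To our knowledge, the new points are the dimension-free error bound behind (i), the existence of parameters and the universal rate in (ii), and the lower bound (iii), in which the algorithm also chooses which operator to call.

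Section~\ref{s:aux} contains the tools. The algorithms are described in Section~\ref{s:alg}, and the main results are proved in Section~\ref{s:main}. Section~\ref{s:ex} gives examples, and Section~\ref{s:end} lists open questions.

For monotone operators we use the notation of \cite{BC}. We write $o(1)$ for a term that tends to $0$ in probability as $d\to\infty$, and $u\approx u'$ if $\|u-u'\|=o(1)$. ``With high probability'' (w.h.p.) means with probability tending to one. A random quantity is \emph{bounded} if w.h.p.\ its norm is at most a constant independent of $d$. A \emph{Gaussian vector} $g$ always has law $N(0,\Id/d)$, so that $\|g\|\approx1$.

\section{Auxiliary results}\label{s:aux}

\subsection{Residuals}

The \emph{residual} of a tuple $(\bx,\ba)=(x_i,a_i)_{1\leq i\leq n}$ is
\[
\res(\bx,\ba):=\sum_i\|x_i-x_n\|+\Big\|x_n+\sum_ia_i-x_0\Big\|.
\]
We call $(\bx,\ba)$ a \emph{graph tuple} if $a_i\in A_ix_i$ for all $i$. The graph tuple $(x^*,a_i^*)_i$ has residual zero.

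\begin{lemma}\label{l:res}
Let $(\bx,\ba)$ and $(\bx',\ba')$ be tuples whose residuals add up to at most $R$. Set $D:=\|x_n-x_n'\|$ and $\nu:=\max_i\|a_i-a_i'\|$. Then
\begin{equation}\label{e:res}
D^2+\sum_i\scal{a_i-a_i'}{x_i-x_i'}\leq R(D+\nu).
\end{equation}
If both are graph tuples, then $D\leq R+\sqrt{R\nu}$.
\end{lemma}
\begin{proof}
Replacing each $x_i-x_i'$ by $x_n-x_n'$ changes the sum by at most $R\nu$. Moreover, $\sum_i(a_i-a_i')$ is within $R$ of $x_n'-x_n$. This gives \eqref{e:res}. For graph tuples the sum is nonnegative.
\end{proof}

\subsection{Random rotations}

\begin{fact}\label{f:cond}
Suppose that independent Haar matrices are revealed through a fixed number of adaptively chosen products of them, or of their transposes, with vectors. Suppose that one of them, $Q$, is so far known on the subspace $L$, and let $f\perp L$ be a unit vector determined by the past. Then, on a suitable probability space,
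\[
Qf=P_{(QL)^\perp}g\,/\,\|P_{(QL)^\perp}g\|\approx g,
\]
where $g$ is a Gaussian vector independent of the past. The same holds for $Q^*$.
\end{fact}
\begin{proof}
By invariance, the conditional law of $Q$ is uniform on the orthogonal matrices with the known restriction to $L$; see, e.g., \cite{RSF}. Since $\dim L$ is bounded, $P_{QL}g\approx0$.
\end{proof}

A \emph{procedure} consists of a fixed number of evaluations $u\mapsto Q_i^*\psi(Q_iu)$. The indices $i$ and the continuous maps $\psi\colon X\to X$ are deterministic, and each $u$ is determined by what has been revealed before. Along a procedure we record the subspace $L_i=F_i\oplus Q_i^*G_i$ on which $Q_i$ is known. Initially $F_i=G_i=\{0\}$, and an evaluation makes two updates:
\begin{itemize}[nosep]
\item If $u\notin L_i$, let $f$ be the normalization of $P_{L_i^\perp}u$, and add $Q_if$ to $G_i$.
\item If then $y:=\psi(Q_iu)\notin Q_iL_i$, let $f'$ be the normalization of $P_{(Q_iL_i)^\perp}y$, and add $Q_i^*f'$ to $F_i$.
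\end{itemize}
Thus $F_i$ consists of the new directions produced by the $i$th operator.

\begin{lemma}\label{l:frames}
The following hold along every procedure.
\begin{enumerate}
\item Once a bounded vector $u$ is determined, later updates change $P_{F_i}u$ only by $o(1)$. In particular, $P_{F_i}u\approx0$ if $u$ is deterministic. Moreover, $\|P_{F_i}P_{F_j}\|\approx0$ for $i\neq j$.
\item Let $z=Q_i^*\psi(Q_iu)$ be one of the evaluations, where $\psi(0)$ and the Lipschitz constant of $\psi$ are bounded. Let $V\geq1$ be deterministic and bounded, and suppose that
\[
P_{F_i}u\approx0,\qquad\|u\|^2\approx V,\qquad\EE\scal{\psi(\sqrt Vg)}{g}\to0.
\]
Then $z\approx P_{F_i}z$ and $\|z\|^2\approx\EE\|\psi(\sqrt Vg)\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The vectors added to $F_i$ are orthonormal, and their number is bounded. By Fact~\ref{f:cond}, each of them is within $o(1)$ of a Gaussian vector independent of the past. Its inner product with an earlier bounded vector is therefore $o(1)$.

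(ii): Reserve one Gaussian vector for each possible update of $G_i$. This gives independent $g_1,\ldots,g_m$ such that the orthonormal basis of $G_i$ is within $o(1)$ of a subfamily. Since $u\in L_i$ and $P_{F_i}u\approx0$, we have $Q_iu\approx y(\alpha):=\sum_j\alpha_jg_j$ for some random $\alpha\in\RR^m$ with $\|\alpha\|^2=V$.

For a deterministic $\alpha$ on this sphere, $y(\alpha)$ has the law of $\sqrt Vg$, and $g_j-(\alpha_j/V)y(\alpha)$ is centred and independent of $y(\alpha)$. Hence $\EE\scal{\psi(y(\alpha))}{g_j}\to0$. By the Gaussian Poincar\'e inequality, both $\scal{\psi(y(\alpha))}{g_j}$ and $\|\psi(y(\alpha))\|^2$ have variance $O(1/d)$. Thus
\[
\scal{\psi(y(\alpha))}{g_j}\approx0\quad\text{and}\quad\|\psi(y(\alpha))\|^2\approx\EE\|\psi(\sqrt Vg)\|^2.
\]
When all $\|g_j\|\leq2$, the left sides are Lipschitz in $\alpha$, uniformly in $d$. A finite net shows that both relations hold uniformly on the sphere, and hence for our random $\alpha$. This gives the formula for $\|z\|^2$ as well as $P_{G_i}Q_iz\approx0$. Since $z\in F_i\oplus Q_i^*G_i$, we obtain $z\approx P_{F_i}z$.
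\end{proof}

By (i), we need not specify at which later stage of a procedure $F_i$ is taken.

\subsection{Random subspaces}\label{ss:rs}

In this subsection, $U_1,\ldots,U_n$ are independent uniformly distributed linear subspaces with
\begin{equation}\label{e:dims}
\frac{\dim U_i}{d}\to p_i\in\left]0,1\right[,\qquad\rho_i:=1-p_i,\qquad\sigma:=1-\sum_i\rho_i>0.
\end{equation}
Set $Z:=\bigcap_iU_i$, $r_i:=\rho_i/p_i$, and $\Psi_i:=P_{U_i}/p_i-\Id$. A word $I=i_1\cdots i_m$ in the letters $1,\ldots,n$ is \emph{reduced} if adjacent letters differ. We write $\Psi_I:=\Psi_{i_m}\cdots\Psi_{i_1}$ and $r_I:=r_{i_1}\cdots r_{i_m}$. The empty word is reduced, with $\Psi_\varnothing=\Id$ and $r_\varnothing=1$.

\begin{fact}\label{f:free}
The following hold.
\begin{enumerate}
\item {\bf (Asymptotic freeness)} $\frac1d\tr\Psi_I\approx0$ for every nonempty reduced word $I$.
\item For large $d$, the sum $U_1^\perp+\cdots+U_n^\perp$ is almost surely direct, and the Moore-Penrose inverse of $H:=\sum_iP_{U_i^\perp}$ is bounded.
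\item Let $Y$ be a bounded random matrix whose law is invariant under orthogonal conjugation. If the pair of bounded vectors $(e,e')$ is independent of $Y$, then $\scal{Ye}{e'}\approx\scal{e}{e'}\frac1d\tr Y$.
\end{enumerate}
\end{fact}
\begin{proof}
(i): See \cite{Voi} and, for the orthogonal group, \cite{CS}.
(ii): Write $U_i^\perp$ as the range of a Gaussian matrix $Y_i$ of full column rank, and set $Y=[Y_1\cdots Y_n]$. The aspect ratio of $Y$ tends to $1-\sigma<1$, so its condition number is bounded \cite[Theorem~II.13]{DS}. Now $H\succeq YY^*/\|Y\|^2$, and both sides have the same range.
(iii): Replace $(e,e')$ by $(Oe,Oe')$, where $O$ is an independent Haar matrix. Given $Y,e,e'$, the mean is as stated and the variance is $O(1/d)$.
\end{proof}

\begin{corollary}\label{c:orth}
For reduced words $I,I'$ and bounded vectors $e,e'$ independent of the subspaces, we have $\scal{\Psi_Ie}{\Psi_{I'}e'}\approx\delta_{II'}\,r_I\scal{e}{e'}$.
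\end{corollary}
\begin{proof}
We have $\Psi_i^2=r_i\Id+(r_i-1)\Psi_i$. Induction on the length and Fact~\ref{f:free}(i) give $\frac1d\tr(\Psi_{I'}^*\Psi_I)\approx\delta_{II'}r_I$. Now use Fact~\ref{f:free}(iii).
\end{proof}

\section{The splitting algorithms}\label{s:alg}

\subsection{Ryu, Malitsky-Tam, and Campoy splitting}\label{ss:three}

As in \cite{AACT}, we write \eqref{e:prob} as $0\in\sum_i\widetilde A_ix$, where $\widetilde A_i:=A_i+(\Id-x_0)/n$. Evaluating a resolvent of $\widetilde A_i$ amounts to evaluating one of $A_i$. Each algorithm maps $\bw\in X^{n-1}$ to \emph{shadow points} $x_1,\ldots,x_n$ and then to $T\bw$. For \emph{Ryu splitting} ($n=3$),
\begin{gather*}
x_1=J_{\widetilde A_1}w_1,\quad x_2=J_{\widetilde A_2}(x_1+w_2),\quad x_3=J_{\widetilde A_3}(x_1-w_1+x_2-w_2),\\
T\bw=\bw+(x_3-x_1,x_3-x_2).
\end{gather*}
For \emph{Malitsky-Tam splitting} ($n\geq3$),
\begin{gather*}
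x_1=J_{\widetilde A_1}w_1,\quad x_i=J_{\widetilde A_i}(x_{i-1}+w_i-w_{i-1})\ \ (1<i<n),\\
x_n=J_{\widetilde A_n}(x_1+x_{n-1}-w_{n-1}),\quad T\bw=\bw+(x_{i+1}-x_i)_{i<n}.
\end{gather*}
For \emph{Campoy splitting} ($n\geq2$; the case $n=2$ gives Douglas-Rachford splitting),
\[
x_n=J_{\widetilde A_n/(n-1)}\Big(\tfrac1{n-1}\sum_{i<n}w_i\Big),\quad x_i=J_{\widetilde A_i}(2x_n-w_i)\ \ (i<n),\quad T\bw=\bw+2(x_i-x_n)_{i<n}.
\]

\begin{fact}\label{f:nonexp}
{\bf (Ryu, Malitsky-Tam, Campoy)} In all three cases, $T$ is nonexpansive.
\end{fact}
\begin{proof}
See \cite{Ryu,MT,Campoy} or the summary in \cite[Section~3]{BSW}.
\end{proof}

Let $b_i\in\widetilde A_ix_i$ be the element produced by the $i$th resolvent, and set $a_i:=b_i-(x_i-x_0)/n$. Then $(\bx,\ba)$ is a graph tuple, and it is a Lipschitz function of $\bw$ with a constant depending only on $n$. The definitions give
\begin{equation}\label{e:table}
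\begin{array}{lll}
\text{Ryu:}&\bw=(x_1+b_1,\;x_2+b_2-x_1),&\sum_ib_i=x_1-x_3;\\[1mm]
\text{Malitsky-Tam:}&w_i=x_i+b_1+\cdots+b_i,&\sum_ib_i=x_1-x_n;\\[1mm]
\text{Campoy:}&w_i=2x_n-x_i-b_i,&\sum_ib_i=\sum_{i<n}(x_n-x_i).
\end{array}
\end{equation}
The last column shows that
\begin{equation}\label{e:resT}
\res(\bx,\ba)\leq C_n\|\bw-T\bw\|.
\end{equation}
Inserting $x_i=x^*$ and $b_i=a_i^*+(x^*-x_0)/n$ into the middle column gives a fixed point $\bw^*$ of $T$ whose graph tuple is $(x^*,a_i^*)_i$.

\subsection{Tuned splitting}\label{ss:tuned}

Let $c,v\in\RR_+^n$ be deterministic parameters. They may depend on $d$ but are bounded. Set
\begin{gather*}
\Gamma:=1+\sum_jc_j,\qquad\kappa_i:=\Gamma-c_i,\qquad\rho_i:=c_i/\Gamma,\qquad p_i:=1-\rho_i\geq1/\Gamma,\\
h_i:=x_0+\sum_jc_jt_j-\Gamma t_i,\qquad V_i:=\|h_i\|^2+\sum_{j\neq i}v_j\geq1.
\end{gather*}
Start from $z_i^0:=\sqrt{v_i}\,e_{n+i}$. In sweep $k\geq1$, compute for $i=1,\ldots,n$
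\begin{equation}\label{e:EP}
u_i^k:=h_i+\sum_{j<i}z_j^k+\sum_{j>i}z_j^{k-1},\quad
x_i^k:=J_{A_i/\kappa_i}\big(t_i+u_i^k/\kappa_i\big),\quad
z_i^k:=\Gamma(x_i^k-t_i)-u_i^k.
\end{equation}
A sweep uses each resolvent once and needs only $z_2,\ldots,z_n$ from the previous sweep. We have $z_i^k=\Psi_iu_i^k$, where
\[
\Psi_i:=Q_i^*\psi_iQ_i\quad\text{and}\quad\psi_i:=\Gamma(\kappa_i\Id+B_i)^{-1}-\Id.
\]
For subspaces and $c_i=\rho_i/\sigma$, this notation agrees with that of Section~\ref{ss:rs}.

Every $u\in X$, with $z=\Psi_iu$, determines a point in the graph of $A_i$, namely
\begin{equation}\label{e:param}
x=t_i+(u+z)/\Gamma,\qquad a=\rho_iu-p_iz=c_i(x-t_i)-z.
\end{equation}
So sweep $k$ produces a graph tuple $(\bx^k,\ba^k)$, and
\begin{equation}\label{e:xk}
\Gamma x_i^k=x_0+\sum_jc_jt_j+\sum_{j\leq i}z_j^k+\sum_{j>i}z_j^{k-1},\qquad
x_n^k+\sum_ia_i^k-x_0=\sum_ic_i(x_i^k-x_n^k).
\end{equation}
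Consequently,
\begin{equation}\label{e:resk}
\res(\bx^k,\ba^k)\leq(n+1)\sum_j\|z_j^k-z_j^{k-1}\|.
\end{equation}
We call $(c,v)$ \emph{tuned} if, for every $i$,
\begin{equation}\label{e:tuned}
\EE\scal{\psi_i(\sqrt{V_i}\,g)}{g}\to0\qquad\text{and}\qquad\EE\|\psi_i(\sqrt{V_i}\,g)\|^2-v_i\to0.
\end{equation}
These $2n$ scalar conditions involve the operators $B_i$ but not the rotations.

\section{Main results}\label{s:main}

We treat tuned splitting first because it supplies the comparison points for the other three algorithms. In Sections~\ref{ss:m1} and~\ref{ss:m2}, we assume that
\[
\text{problem \eqref{e:prob} is nondegenerate with constants $M$ and $\sigma$.}
\]
In particular, for large $d$, the graph of $B_i$ contains a pair $(y,b)$ with $\|y\|\leq1+nM+\tau$ and $\|b\|\leq M$. Since $\psi_i$ is $(\Gamma+1)$-Lipschitz and $\psi_i(\kappa_iy+b)=c_iy-b$, the vector $\psi_i(0)$ is bounded. The next two lemmas use nondegeneracy only through this observation.

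\subsection{Tuned splitting}\label{ss:m1}

Let $(c,v)$ be tuned. A vector $u$ at which a procedure evaluates $\Psi_i$ is \emph{admissible} if $P_{F_i}u\approx0$ and $\|u\|^2\approx V_i$. On admissible vectors, every monotone operator does at least as well as a subspace of relative dimension $p_i$.

\begin{lemma}\label{l:adm}
Let $u,u'$ be admissible, and set $z=\Psi_iu$ and $z'=\Psi_iu'$. Then
\[
z\approx P_{F_i}z,\qquad\|z\|^2\approx v_i,\qquad p_i\|z-z'\|^2\leq\rho_i\|u-u'\|^2+o(1).
\]
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{l:frames}(ii) and \eqref{e:tuned}. They imply that $\Delta u:=u-u'$ and $\Delta z:=z-z'$ satisfy $\scal{\Delta u}{\Delta z}\approx0$. On the other hand, \eqref{e:param} and the monotonicity of $A_i$ give $\scal{\Delta u+\Delta z}{\rho_i\Delta u-p_i\Delta z}\geq0$.
\end{proof}

\begin{lemma}\label{l:rate}
Let $(c,v)$ be tuned with $\Gamma\leq1/\sigma'+o(1)$, where $\sigma'\in\left]0,1\right[$, and set $s:=q(n,\sigma')^n$. Run \eqref{e:EP}, possibly as the continuation of another procedure. Then every $u_i^k$ is admissible, and for all fixed $k,m\geq1$,
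\begin{equation}\label{e:cauchy}
\sum_i\|z_i^{k+m}-z_i^k\|^2\leq4s^{2-k}\sum_iv_i+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that all inputs preceding $u_i^k$ are admissible. Each $z_j$ occurring in $u_i^k$ then has $\|z_j\|^2\approx v_j$, and it either equals $z_j^0$ or is within $o(1)$ of $F_j$. By Lemma~\ref{l:frames}(i), these vectors and $h_i$ are asymptotically orthogonal to each other and to $F_i$. Hence $u_i^k$ is admissible.

Fix $m$, and set $D_i^k:=\|z_i^{k+m}-z_i^k\|^2\leq4v_i+o(1)$. The same orthogonality and Lemma~\ref{l:adm} yield
\begin{equation}\label{e:D}
p_iD_i^k\leq\rho_i\Big(\sum_{j<i}D_j^k+\sum_{j>i}D_j^{k-1}\Big)+o(1)\qquad(k\geq1).
\end{equation}
Set $\pi_i:=\prod_{j\leq i}(1+\rho_j(s-1))^{-1}$ and $\pi_0:=1$. Equation \eqref{e:q} implies that $1+\frac{1-\sigma'}{n}(s-1)=s^{1/n}$. Since $\sum_j\rho_j\leq1-\sigma'+o(1)$, the AM-GM inequality gives $s\pi_n\geq1-o(1)$. From $(s-1)\rho_j\pi_j=\pi_{j-1}-\pi_j$ we get
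\begin{equation}\label{e:super}
\sum_{j<i}\rho_j\pi_j+s\sum_{j>i}\rho_j\pi_j=p_i\pi_i+\frac{1-s\pi_n}{s-1}\leq p_i\pi_i+o(1).
\end{equation}
We claim that $D_i^k\leq4s^{2-k}\rho_i\pi_i\sum_jv_j+o(1)$. For $k=1$, add $\rho_iD_i^1$ to both sides of \eqref{e:D} and use $s\pi_i\geq1-o(1)$. For $k\geq2$, use \eqref{e:D}, \eqref{e:super}, and induction in the order of computation. Summing over $i$ proves \eqref{e:cauchy}.
\end{proof}

By \eqref{e:resk} and \eqref{e:cauchy}, $\res(\bx^k,\ba^k)\leq O(s^{-k/2})+o(1)$. Since $\|z_i^k\|^2\approx v_i$, the tuples $(\bx^k,\ba^k)$ are bounded by a constant independent of $k$. We now show that tuning is always possible.

\begin{lemma}\label{l:exist}
There are tuned parameters $(c,v)$ with $\Gamma\leq1/\sigma+o(1)$ and with $v$ bounded by a constant depending only on $n,M,\sigma,\tau$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in\left]0,1\right]$ with $M\sqrt{n\varepsilon}\leq\sigma/2$. The Yosida approximation $B_i^\varepsilon:=(B_i^{-1}+\varepsilon\Id)^{-1}$ is $\varepsilon$-cocoercive, and its graph contains the bounded pair $(y+\varepsilon b,b)$.

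\emph{Step 1: Exact tuning for the operators $B_i^\varepsilon$.}
In this step, $K_1,K_2,K_3$ are constants that may depend on $\varepsilon$ but not on $d$ or $(c,v)$. Given $(c,v)\in[0,1/\varepsilon]^n\times\RR_+^n$, set $R_i:=(\kappa_i\Id+B_i^\varepsilon)^{-1}$. Monotonicity and cocoercivity give, for every $u\in X$,
\[
\kappa_i\|R_iu-R_i0\|^2\leq\scal{R_iu-R_i0}{u}\quad\text{and}\quad\|u\|^2\leq(\kappa_i+1/\varepsilon)\scal{R_iu-R_i0}{u}.
\]
With $u=\sqrt{V_i}\,g$, define
\[
\chi_i:=\EE\scal{R_iu}{u}/V_i,\qquad c_i':=1/\chi_i-\kappa_i,\qquad v_i':=\EE\|R_iu/\chi_i-u\|^2.
\]
These depend continuously on $(c,v)$. The two inequalities show that $c_i'\in[0,1/\varepsilon]$ and that $\EE\|(R_iu-R_i0)/\chi_i-u\|^2\leq c_i'V_i/\kappa_i$. Hence
\[
\sqrt{v_i'}\leq K_1+\sqrt{c_i'V_i/\kappa_i}.
\]
For $\Lambda>0$, Brouwer's theorem gives a fixed point of $(c,v)\mapsto(c',(\min\{v_i',\Lambda\})_i)$ in $[0,1/\varepsilon]^n\times[0,\Lambda]^n$. At this point, with $S:=\sum_jv_j$, we have $v_i\leq(c_i/\kappa_i)(S-v_i)+K_2(1+\sqrt S)$. Multiplying by $p_i$ gives $v_i\leq\rho_iS+K_2(1+\sqrt S)$, and summing gives $S/\Gamma\leq nK_2(1+\sqrt S)$. Thus $S\leq K_3$, independently of $\Lambda$. Choose $\Lambda>K_3$. Then $v=v'$ and $\chi_i=1/\Gamma$, so both expressions in \eqref{e:tuned} vanish for $B_i^\varepsilon$.

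\emph{Step 2: Bounds independent of $\varepsilon$.}
Run \eqref{e:EP} with these parameters and with $B_i^\varepsilon$ in place of $B_i$. Lemma~\ref{l:rate} applies with $\sigma'=\varepsilon/(n+\varepsilon)$. Now $a_i^k\in A_i(x_i^k-\varepsilon a_i^k)$, so
\[
\scal{a_i^k-a_i^*}{x_i^k-x^*}\geq\varepsilon\scal{a_i^k-a_i^*}{a_i^k}\geq\tfrac\varepsilon2\big(\|a_i^k\|^2-M^2\big).
\]
Apply \eqref{e:res} to $(\bx^k,\ba^k)$ and $(x^*,a_i^*)_i$. For a large fixed $k$, w.h.p.\ the residual is at most $1$ and the right side of \eqref{e:res} is at most $\varepsilon nM^2/2$. Hence
\[
\|x_n^k-x^*\|^2+\tfrac\varepsilon2\sum_i\|a_i^k\|^2\leq\varepsilon nM^2.
\]
By \eqref{e:xk} and Lemmas~\ref{l:frames}(i) and~\ref{l:adm}, $\scal{x_n^k}{x_0}\approx1/\Gamma$. It follows that
\begin{equation}\label{e:Gamma}
1/\Gamma\geq\sigma-M\sqrt{n\varepsilon}-o(1).
\end{equation}
Moreover, $\sqrt{v_i}\approx\|z_i^k\|=\|c_i(x_i^k-t_i)-a_i^k\|$. So for large $d$, both $c$ and $v$ are bounded in terms of $n,M,\sigma,\tau$ alone.

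\emph{Step 3: Removing $\varepsilon$.}
Let $u\in X$, $x=R_iu$, and $b=u-\kappa_ix$. Then $b\in B_i(x-\varepsilon b)$, that is, $x-\varepsilon b=(\kappa_i\Id+B_i)^{-1}(u-\kappa_i\varepsilon b)$. Therefore
\[
\|R_iu-(\kappa_i\Id+B_i)^{-1}u\|\leq2\varepsilon\|b\|\leq C\varepsilon(1+\|u\|),
\]
where, by Step~2, $C$ is independent of $\varepsilon$. Thus for large $d$, the expressions in \eqref{e:tuned} for $B_i$ are $O(\varepsilon)$. Let $\varepsilon$ tend to $0$ sufficiently slowly with $d$, and use \eqref{e:Gamma}.
\end{proof}

\begin{theorem}\label{t:tuned}
{\bf (main result on tuned splitting)}
Let $\tau\geq0$, and let \eqref{e:prob}--\eqref{e:model} be nondegenerate with constants $M$ and $\sigma$. Run \eqref{e:EP} with the parameters of Lemma~\ref{l:exist}. Then there is $C=C(n,M,\sigma,\tau)$ such that, for every fixed $k\geq1$,
\[
\|x_n^k-x^*\|^2\leq Cq^{-nk}+o(1),\qquad\text{where $q=q(n,\sigma)$.}
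\]
\end{theorem}
\begin{proof}
By \eqref{e:xk}, $\Gamma(x_n^{k+m}-x_n^k)=\sum_i(z_i^{k+m}-z_i^k)$. So Lemma~\ref{l:rate} gives $\|x_n^{k+m}-x_n^k\|^2\leq Cq^{-nk}+o(1)$, with $C$ independent of $m$. By Lemma~\ref{l:res}, $\|x_n^{k+m}-x^*\|\leq O(q^{-nm/4})+o(1)$. Since $m$ is arbitrary, the result follows.
\end{proof}

\subsection{Ryu, Malitsky-Tam, and Campoy splitting}\label{ss:m2}

Lemma~\ref{l:res} bounds the primal error only by the square root of the residual, and it says nothing about the multipliers. In random position, both errors are bounded by a multiple of the residual.

\begin{lemma}\label{l:EB}
{\bf (dimension-free error bound)}
Let $\tau>0$ and $K>0$. There is $C=C(n,M,\sigma,\tau,K)$ with the following property. If a procedure, of any fixed length, determines graph tuples $(\bx,\ba)$ and $(\bx',\ba')$ whose entries w.h.p.\ have norm at most $K$, then
\[
\max_i\|x_i-x_i'\|+\max_i\|a_i-a_i'\|\leq C\big(\res(\bx,\ba)+\res(\bx',\ba')\big)+o(1).
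\]
\end{lemma}
\begin{proof}
All estimates below hold w.h.p., and $O(\cdot)$ hides constants that depend only on $n,M,\sigma,\tau,K$. Fix $\eta\in\left]0,1\right]$, and take $(c,v)$ from Lemma~\ref{l:exist}. Continue the procedure by $k$ sweeps of \eqref{e:EP}, where $k$ is so large that $\sum_j\|z_j^k-z_j^{k-1}\|\leq\eta$. Denote the results of sweep $k$ by $u_i,z_i,x_i^\circ,a_i^\circ$. Then
\begin{equation}\label{e:ref}
\res(\bx^\circ,\ba^\circ)=O(\eta)\qquad\text{and}\qquad u_i=h_i+\sum_{j\neq i}z_j+O(\eta).
\end{equation}
Set $\alpha_i:=a_i-a_i^\circ$ and
\[
\nu:=\max_i\|\alpha_i\|,\qquad R:=\res(\bx,\ba)+\eta,\qquad S:=R+\sqrt{R\nu},\qquad\delta:=S+\sqrt{S\nu}.
\]
These numbers are $O(1)$. Since $\delta\geq\eta$, every $o(1)$ term is $O(\delta^2)$. Lemma~\ref{l:res} gives
\begin{equation}\label{e:S}
x_i-x_i^\circ=O(S)\qquad\text{and}\qquad\sum_i\alpha_i=O(S).
\end{equation}
It suffices to prove that $\nu=O(\delta)$. Indeed, this implies $\nu=O(S)$, hence $\nu=O(R)$, and hence $S=O(R)$. The same argument applies to $(\bx',\ba')$, and $\eta$ is arbitrary.

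Define
\[
\beta_i:=\frac{\scal{\alpha_i}{u_i}}{V_i},\qquad\mu_i:=\sum_{j\neq i}\beta_j,\qquad f_i:=P_{F_i}\alpha_i+\mu_iz_i,\qquad y_i:=\alpha_i-P_{F_i}\alpha_i-\beta_iu_i.
\]
Since $u_i$ is admissible, we have $f_i\approx P_{F_i}f_i$, $P_{F_i}y_i\approx0$, and $\scal{y_i}{u_i}\approx0$. Moreover,
\begin{equation}\label{e:dec}
\alpha_i=y_i+f_i+\beta_iu_i-\mu_iz_i.
\end{equation}
When we sum over $i$ and use \eqref{e:ref}, the terms in $z_j$ cancel. By \eqref{e:S},
\begin{equation}\label{e:sum}
\sum_i(y_i+f_i+\beta_ih_i)=O(\delta).
\end{equation}

\emph{Step 1: We show that}
\begin{equation}\label{e:cone}
\|y_i\|\leq\sqrt{\rho_i/p_i}\,\|f_i\|+O(\delta).
\end{equation}
Set $\xi:=y_i/\max\{\|y_i\|,\eta\}$, and let $\tilde u$ be $u_i+\delta\xi$ rescaled to length $\sqrt{V_i}$. Because $\scal{\xi}{u_i}\approx0$ and $V_i\geq1$, we have $\tilde u=u_i+\delta\xi+O(\delta^2)$. Continue the procedure by evaluating $\Psi_i$ at $\tilde u$, which is admissible. By Lemma~\ref{l:adm}, $\|\Psi_i\tilde u\|\approx\|z_i\|$, and $\zeta:=\Psi_i\tilde u-z_i$ satisfies
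\[
\zeta\approx P_{F_i}\zeta,\qquad\|\zeta\|\leq\delta\sqrt{\rho_i/p_i}+O(\delta^2),\qquad\scal{\zeta}{z_i}\approx-\tfrac12\|\zeta\|^2=O(\delta^2).
\]
The graph point $(\tilde x,\tilde a)$ given by $\tilde u$ in \eqref{e:param} satisfies $\Gamma(\tilde x-x_i^\circ)=\delta\xi+\zeta+O(\delta^2)$ and $\tilde a-a_i^\circ=O(\delta)$. From $\scal{a_i-\tilde a}{x_i-\tilde x}\geq0$ and \eqref{e:S} we obtain
\[
\scal{\alpha_i}{\delta\xi+\zeta}\leq O(\nu S+\delta S+\delta^2)=O(\delta^2).
\]
On the other hand,
\[
\scal{\alpha_i}{\xi}\approx\scal{y_i}{\xi}\geq\|y_i\|-\eta,\qquad
\scal{\alpha_i}{\zeta}\approx\scal{f_i-\mu_iz_i}{\zeta}\geq-\|f_i\|\,\|\zeta\|-O(\delta^2).
\]
Combining these estimates and dividing by $\delta$ gives \eqref{e:cone}.

\emph{Step 2: We show that $f_i=O(\delta)$ and $y_i=O(\delta)$.}
By \eqref{e:cone}, we can write $y_i=\sqrt{\rho_i}\,\hat y_i+O(\delta)$ with $\|\hat y_i\|^2\leq\|f_i\|^2/p_i$. The $h_i$ are deterministic, so applying $P_{F_j}$ to \eqref{e:sum} yields
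\[
f_j=-\sum_{i\neq j}\sqrt{\rho_i}\,P_{F_j}\hat y_i+O(\delta).
\]
Note that $\sum_{i\neq j}\rho_i=p_j-1/\Gamma\leq(1-1/\Gamma)p_j$. By Cauchy-Schwarz and Lemma~\ref{l:frames}(i),
\[
\sum_j\frac1{p_j}\Big\|\sum_{i\neq j}\sqrt{\rho_i}\,P_{F_j}\hat y_i\Big\|^2
\leq\Big(1-\frac1\Gamma\Big)\sum_{i,j}\|P_{F_j}\hat y_i\|^2
\leq\Big(1-\frac1\Gamma\Big)\sum_i\frac{\|f_i\|^2}{p_i}+o(1).
\]
Thus $\phi:=(\sum_i\|f_i\|^2/p_i)^{1/2}$ satisfies $\phi\leq\sqrt{1-1/\Gamma}\,\phi+O(\delta)$. Since $1/\Gamma\geq\sigma-o(1)$, we get $\phi=O(\delta)$. Now use \eqref{e:cone}.

\emph{Step 3: We show that $\beta_i=O(\delta)$.}
By Step~2 and \eqref{e:sum}, $\sum_j\beta_jh_j=O(\delta)$. The inner product $\scal{h_j}{\tau c_ix_0-e_i}$ equals $\Gamma\tau$ if $j=i$ and $0$ otherwise. Since $\tau>0$, it follows that $\beta_i=O(\delta)$.

Altogether, \eqref{e:dec} gives $\nu=O(\delta)$.
\end{proof}

\begin{theorem}\label{t:three}
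{\bf (main result on Ryu, Malitsky-Tam, and Campoy splitting)}
Let $\tau>0$, and let \eqref{e:prob}--\eqref{e:model} be nondegenerate with constants $M$ and $\sigma$. Let $T$ be one of the operators of Section~\ref{ss:three}, let $0<\lambda<1$, and let $\bw^0$ be deterministic with $\|\bw^0\|\leq K$. Set
\[
\bw^{k+1}:=(1-\lambda)\bw^k+\lambda T\bw^k,
\]
and denote the shadow points of $\bw^k$ by $x_1^k,\ldots,x_n^k$. Then there are $C>0$ and $\theta\in\left]0,1\right[$, depending only on $n,M,\sigma,\tau,\lambda,K$, such that for every fixed $k$,
\[
\max_i\|x_i^k-x^*\|^2\leq C\theta^k+o(1).
\]
\end{theorem}
\begin{proof}
Set $T_\lambda:=(1-\lambda)\Id+\lambda T$. By Fact~\ref{f:nonexp},
\begin{equation}\label{e:avg}
\|T_\lambda\bw-T_\lambda\bw'\|^2\leq\|\bw-\bw'\|^2-\lambda(1-\lambda)\|(\bw-T\bw)-(\bw'-T\bw')\|^2.
\end{equation}
Take $\bw'=\bw^*$, which is bounded. We see that the iterates, and hence their graph tuples, are bounded uniformly in $k$. We also see that the nonincreasing sequence $\epsilon_k:=\|\bw^k-T\bw^k\|$ has a bounded sum of squares, so $\epsilon_k=O((k+1)^{-1/2})$.

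Fix $m\geq1$, and set $\Delta_k:=\|\bw^k-\bw^{k+m}\|$. Any fixed number of iterations is a procedure, because $J_{\gamma A_i}x=t_i+Q_i^*J_{\gamma B_i}Q_i(x-t_i)$. Therefore \eqref{e:table}, \eqref{e:resT}, and Lemma~\ref{l:EB} give
\[
\Delta_k\leq C_1(\epsilon_k+\epsilon_{k+m})+o(1),
\]
where $C_1\geq1$ is independent of $k$ and $m$. Set $\theta:=1-\lambda(1-\lambda)/C_1^2$. By \eqref{e:avg},
\[
\Delta_{k+1}^2\leq\Delta_k^2-\lambda(1-\lambda)(\epsilon_k-\epsilon_{k+m})^2\leq\theta\Delta_k^2+O(m^{-1/2})+o(1).
\]
Since the shadow points are Lipschitz in $\bw$, we deduce that $\|x_i^k-x_i^{k+m}\|^2\leq C\theta^k+O(m^{-1/2})+o(1)$. Finally, Lemma~\ref{l:res} and \eqref{e:resT} give $\|x_i^{k+m}-x^*\|=O(m^{-1/4})$, and $m$ is arbitrary.
\end{proof}

Note that the three algorithms need no tuning. The parameters $(c,v)$ appear only in the proof.

\subsection{Subspaces and the optimal rate}

By an \emph{algorithm with $\ell$ evaluations} we mean any measurable, possibly randomized, rule of the following kind. In each of $\ell$ steps it chooses an index $i$, a number $\gamma>0$, and a point $x$, and it receives $J_{\gamma A_i}x$. It then returns a point $\hat x$. Its choices may depend on all earlier answers and on $B_1,\ldots,B_n$, $x_0$, and $t_1,\ldots,t_n$. There is no restriction on memory and no linear span assumption.

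In this subsection, we assume that
\[
\text{each $B_i$ is the normal cone operator of a linear subspace.}
\]
Then $A_i=N_{t_i+U_i}$, where the $U_i$ are independent and uniformly distributed. We assume \eqref{e:dims} and use the notation of Section~\ref{ss:rs}. By Fact~\ref{f:free}(ii), the affine subspaces $t_i+U_i$ intersect, and
\begin{equation}\label{e:xstar}
x^*=P_Zx_0+y,\qquad y:=H^\dagger\sum_iP_{U_i^\perp}t_i,\qquad a_i^*=P_{U_i^\perp}H^\dagger(x_0-x^*).
\end{equation}
Fact~\ref{f:free}(iii) gives $\scal{x^*}{x_0}\approx\|P_Zx_0\|^2\approx\sigma$. So the problem is nondegenerate, with the $\sigma$ of \eqref{e:dims} and some constant $M=M_0(n,\sigma,\tau)$.

For a sequence of indices $\omega=i_1\cdots i_\ell$, let $\cS(\omega)$ be the set of reduced words that occur in $\omega$ as not necessarily consecutive subsequences. It includes the empty word. Set
\[
W(\omega):=\sum_{I\in\cS(\omega)}r_I\qquad\text{and}\qquad\cE(\omega):=\sigma-\sigma^2W(\omega).
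\]

\begin{theorem}\label{t:sub}
{\bf (main result on random subspaces)}
Under the assumptions of this subsection, the following hold for every fixed $\ell\geq1$.
\begin{enumerate}
\item Every algorithm with $\ell$ evaluations satisfies $\|\hat x-x^*\|^2\geq\cE(\omega)-o(1)$, where $\omega$ is the sequence of indices that it chooses.
\item Let $\tau=0$, and fix $\omega$. Perform the updates \eqref{e:EP} in the order $\omega$, always using the latest $z_j$, with $c_i=\rho_i/\sigma$ and $z_i^0=0$. Then the last projection $\hat x$ satisfies $\|\hat x-x^*\|^2\approx\cE(\omega)$.
\item If $p_1=\cdots=p_n$, then the cyclic order minimizes $\cE(\omega)$. The minimum $\cE_\ell$ is given by
\begin{equation}\label{e:fib}
\cE_\ell=\frac{1-\sigma}{n-1+\sigma}\big(\cE_{\ell-1}+\cdots+\cE_{\ell-n+1}\big),\qquad\cE_m:=\sigma\ \text{ for $m\leq0$,}
\end{equation}
and it satisfies $\sigma q^{-\ell-n+2}\leq\cE_\ell\leq\sigma q^{-\ell}$.
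\end{enumerate}
\end{theorem}
\begin{proof}
Set $z:=P_Zx_0$ and $x(\omega):=\sigma\sum_{I\in\cS(\omega)}\Psi_Ix_0$. Since $\Psi_iz=r_iz$, Fact~\ref{f:free}(iii) gives
\begin{equation}\label{e:zcorr}
\scal{z}{\Psi_Ie}=r_I\scal{z}{e}\approx\sigma r_I\scal{x_0}{e}
\end{equation}
for every bounded $e$ independent of the subspaces. Together with Corollary~\ref{c:orth}, this yields
\begin{equation}\label{e:err}
\|z-x(\omega)\|^2\approx\sigma-\sigma^2W(\omega)=\cE(\omega).
\end{equation}

(i): We first confine the algorithm to a Krylov-type space; see \cite{Chewi} for a reduction of this kind with one matrix. Let $O$ be an independent Haar matrix in the group that fixes $e_0,\ldots,e_n$. Run the algorithm on the subspaces $O^*U_i$. This does not change the joint law of $\omega$ and the error, which is now $\|O\hat x-x^*\|$. The answer to a query $x$ is $O^*P_{t_i+U_i}Ox$.

Condition on the $U_i$ and on the internal randomness of the algorithm, and reveal $O$ only as needed. Apply Fact~\ref{f:cond} on $\{e_0,\ldots,e_n\}^\perp$. Each rotated query $Ox$, and finally $O\hat x$, lies in the span of $e_0,\ldots,e_n$, the earlier rotated queries and answers, and one new Gaussian vector. These vectors $g_1,\ldots,g_{\ell+1}$ are independent of each other and of the $U_i$. Next, $P_{U_i}\Psi_I$ is a linear combination of $\Psi_I$ and $\Psi_{I'}$, where $I'$ arises from $I$ by deleting the last letter if it is $i$, and by appending $i$ otherwise. By induction,
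\[
O\hat x\in L(\omega):=\spn\big\{\Psi_Ie\ \big|\ I\in\cS(\omega),\ e\in\{e_0,\ldots,e_n,g_1,\ldots,g_{\ell+1}\}\big\}.
\]
There are only $n^\ell$ sequences, so it suffices to bound the distance from $x^*$ to $L:=L(\omega)$ for each fixed $\omega$. By Corollary~\ref{c:orth}, the Gram matrix of the spanning vectors tends to a positive definite diagonal matrix. Hence \eqref{e:zcorr} gives $P_Lz\approx x(\omega)$. Since $t_i\perp x_0$, Fact~\ref{f:free}(iii) shows that $\scal{z-x(\omega)}{y}\approx0$, with $y$ as in \eqref{e:xstar}. By \eqref{e:err},
\[
\|P_{L^\perp}x^*\|^2\geq\|P_{L^\perp}z\|^2+2\scal{P_{L^\perp}z}{y}\approx\cE(\omega).
\]

(ii): Appending $i$ to $\omega$ does not change the words in $\cS(\omega)$ that end with another letter. The words that end with $i$ become the words $Ii$, where $I\in\cS(\omega)$ does not end with $i$. The update reads $z_i\leftarrow\Psi_i(x_0+\sum_{j\neq i}z_j)$. By induction, $z_i$ is the sum of $\Psi_Ix_0$ over all $I\in\cS(\omega)$ that end with $i$. Since $\Gamma=1/\sigma$, we get $\hat x=x(\omega)$. Now use \eqref{e:err} and $x^*=z$.

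(iii): Write $\rho=(1-\sigma)/n$ and $p=1-\rho$. For $m\geq1$, let $W_m$ be the value of $W$ on the first $m$ letters of $\omega$, and set $W_m:=0$ for $m\leq0$. This sequence is nondecreasing. After step $m$, the weight $W'$ of the words that end with $i_m$ satisfies $W'=(\rho/p)(W_m-W')$, by the description in (ii). So $W'=\rho W_m$. If $m(j)$ denotes the last step before $m$ with index $j$, or $0$ if there is none, then
\[
pW_m=1+\rho\sum_{j\neq i_m}W_{m(j)}\leq1+\rho(W_{m-1}+\cdots+W_{m-n+1}).
\]
Equality holds for the cyclic order, which therefore maximizes every $W_m$ by induction. Substituting $\cE_m=\sigma-\sigma^2W_m$ and using $p-(n-1)\rho=\sigma$ gives \eqref{e:fib}. By \eqref{e:q}, both $\sigma q^{-m}$ and $\sigma q^{-m-n+2}$ solve this recursion, and they enclose $\sigma$ for $2-n\leq m\leq0$. The bounds follow.
\end{proof}

\begin{corollary}\label{c:opt}
{\bf (subspaces are the hardest case)}
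Let $\sigma\in\left]0,1\right[$, $\tau\geq0$, $M\geq M_0(n,\sigma,\tau)$, and $q=q(n,\sigma)$. Consider the problems \eqref{e:prob}--\eqref{e:model} that are nondegenerate with constants $M$ and $\sigma$, and fix $\ell\geq n$. For each such problem, some algorithm with $\ell$ evaluations has squared error at most $Cq^{-\ell}+o(1)$, where $C=C(n,M,\sigma,\tau)$. For one of them, given by subspaces of equal dimension, every algorithm with $\ell$ evaluations has squared error at least $\sigma q^{-\ell-n+2}-o(1)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:tuned}, with $k=\lfloor\ell/n\rfloor$, and Theorem~\ref{t:sub}(i) and (iii).
\end{proof}

\section{Examples}\label{s:ex}

\begin{example}\label{ex:slater}
{\bf (arbitrary convex sets)}
Let $0<r<1$, and let $B_i=N_{C_i}$, where $C_i$ is any closed convex set containing the ball of radius $r+\tau$ about the origin. Then the problem is nondegenerate with $M=1/(4r)$ and $\sigma=r$.
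\end{example}
\begin{proof}
The sets $t_i+Q_i^*C_i$ contain the ball of radius $r$ about the origin. So multipliers exist, and $r\|a_i^*\|\leq\scal{a_i^*}{x^*}$. The right sides add up to $\scal{x_0-x^*}{x^*}\leq1/4$. Next, $x^*$ is $x_0$ or a boundary point of the intersection, so $\|x^*\|\geq r$. Finally, $\scal{x_0-x^*}{rx_0-x^*}\leq0$ gives $(1+r)\scal{x^*}{x_0}\geq r+r^2$.
\end{proof}

\begin{example}
{\bf (Lipschitz functions)}
Let $B_i=\partial f_i$, where $f_i$ is convex and $M$-Lipschitz with $nM<1$. Then $\|x^*-x_0\|\leq nM$, so \eqref{e:ND} holds with $\sigma=1-nM$. For larger Lipschitz constants, only the last condition in \eqref{e:ND} needs to be checked.
\end{example}

\begin{example}
{\bf (explicit tuning for cones)}
Let $\tau=0$, and let $B_i=N_{K_i}$ for closed convex cones $K_i$. Set $p_i:=\EE\|P_{K_i}g\|^2$, which is the statistical dimension \cite{ALMT} divided by $d$. Suppose that $\sigma:=1-\sum_i(1-p_i)$ stays bounded away from zero and is positive. Then $c_i=v_i=(1-p_i)/\sigma$ are tuned. Indeed, $\psi_i=P_{K_i}/p_i-\Id$ and $V_i=p_i/\sigma$, and \eqref{e:tuned} follows from $\scal{P_{K_i}g}{g}=\|P_{K_i}g\|^2$.
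\end{example}

\begin{example}
{\bf (two and three subspaces)}
For $n=2$, the optimal factor for the distance per sweep is $1/q=(1-\sigma)/(1+\sigma)$. This has the form of the rate in \cite{FG}, with $\sigma$ in place of the sine of the Friedrichs angle. The experiments in \cite{BSW} use three subspaces of relative dimension $5/6$. With this ratio and $d\to\infty$, we have $\sigma=1/2$,
\[
\cE_\ell=\tfrac15(\cE_{\ell-1}+\cE_{\ell-2}),\qquad\text{and}\qquad q=\tfrac12(\sqrt{21}-1).
\]
The optimal factor for the distance per sweep is then $q^{-3/2}$, which is about $0.417$.
\end{example}

\begin{remark}
The assumption $\tau>0$ cannot be removed from Lemma~\ref{l:EB}. Let $\tau=0$, $n=2$, and $0<\delta<1/2$, and take the balls of radii $1/2$ and $1/2+\delta$ about the origin. The problem is nondegenerate with $M=\sigma=1/2$, and $x^*=a_1^*=x_0/2$ and $a_2^*=0$. The graph tuple with $x_1=x_0/2$, $a_1=0$, $x_2=(1/2+\delta)x_0$, and $a_2=(1/2-\delta)x_0$ has residual $\delta$, but $\|a_1-a_1^*\|=1/2$.
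\end{remark}

\section{Conclusion}\label{s:end}

We studied the resolvent of a nondegenerate sum of independently rotated maximally monotone operators as the dimension tends to infinity. With separated centres, the algorithms by Ryu, by Malitsky-Tam, and by Campoy converge linearly at a dimension-free rate, without any smoothness of the operators. The best rate that can be guaranteed on this class is given by \eqref{e:q}. Tuned splitting attains it, and random subspaces show that it cannot be improved.

Three questions remain. First, our estimates contain an $o(1)$ term. We do not know how far the linear decay persists in a fixed dimension, and we do not claim that \eqref{e:EP} converges for operators in special position. Second, for general operators the tuned parameters come from Brouwer's theorem. The cost of finding them is not counted, since it does not involve the rotations, and a self-tuning version would be useful. Third, the factor $\theta$ in Theorem~\ref{t:three} is not claimed to be sharp. Its best value for each of the three algorithms is open, as are the angle formulas for fixed subspaces sought in \cite{BSW}.

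\end{document}
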